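# Error Bounds Are Necessary and Sufficient for Distributed Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a connected network are to minimize a sum of private smooth convex costs over the intersection of private closed convex sets. The paper determines what has to be assumed about these sets. It is shown that in dimension three or more no distributed protocol converges on all solvable problems, and none recovers even the optimal value in the limit. The protocols may be randomized, may use unlimited local computation, and may exchange either finite messages of any length or real vectors that are processed continuously. More precisely, consider a class of problems defined by a family of error bounds, none stronger than a square root. Some protocol solves the class if and only if the family has a common majorant, and in that case a restarted primal-dual algorithm does so. In dimensions one and two no assumption is needed. Finally, under an error bound with modulus $\varphi$, the optimal dimension-free rate of gradient and projection methods is of order $\varphi(1/k)$.

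## 1. Introduction

Distributed optimization with private constraints has been studied through projected subgradient methods [1] and primal-dual methods [2]–[7]. The problem is to minimize $\sum_{i=1}^n f_i(x)$ over $\Omega_o=\bigcap_{i=1}^n\Omega_i$, where only agent $i$ knows the convex function $f_i$ and the convex set $\Omega_i$. When the sets differ, the convergence proofs rely on a constraint qualification or on the existence of Lagrange multipliers.

Lei, Chen and Fang [2] aimed at weaker assumptions on the sets. In place of compactness and a nonempty interior, their condition A1 asks only that $\Omega_o$ have a relative interior point. Every nonempty convex subset of $\mathbb R^m$ has one, so A1 as stated is no restriction. It does not supply the saddle point asserted in [2, Lemma 3.3], from which their convergence proof starts; see Example 5.1. A saddle point does exist if the relative interiors of the $\Omega_i$ meet. The stated condition nevertheless raises a basic question. Can some distributed algorithm solve every problem that has a solution, and if not, what is the weakest assumption that will do?

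The paper answers this question as follows.

1. In dimension $m\ge3$ no protocol solves all solvable problems, whereas for $m\le2$ a primal-dual algorithm with constant step size does (Theorem 4.2).
2. For classes defined by error bounds no stronger than a square root, solvability is equivalent to the existence of a single modulus that majorizes all the bounds (Theorem 4.1). Advance knowledge of an error bound is thus needed for convergence itself, and not only for rates.
3. The rate $O(1/k)$, proved in [2] without constraints, becomes $\varphi(1/k)$ under an error bound $\varphi$, and this order is optimal (Theorem 4.3).

Earlier work without multipliers concerns particular algorithms. Ryu, Liu and Yin [8] show that averaged objective values of Douglas–Rachford splitting converge under strong duality. Andrews, Carpentier and Taylor [9] treat the augmented Lagrangian method. Bolte and Pauwels [10] construct convex problems on which several classical methods fail to converge. Such results leave open whether a different method succeeds. General error bounds give rates for feasibility problems in [11], and under a linear error bound the rate $O(1/k)$ for optimization is obtained in [12].

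The communication model used here combines finite messages, as in [13], with real messages, as in [14]. The negative results are related in spirit to the impossibility of certain consistent statistical tests [15] and to the theory of potential Borel classes [16]. The positive results combine a known iteration [3, 17] with the classical device of a slowly vanishing Tikhonov term. The lower bound on the rate adapts the idea of dividing a chain between two distant agents [18, 19]. The principal new step is the necessity part of Theorem 4.1.

Section 2 fixes notation and states the problem. Section 3 defines protocols and the algorithm. Section 4 contains the results and their proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Graph Theory

The agents are the nodes of an undirected graph with weights $w_{ij}=w_{ji}$, positive on edges and zero otherwise. Its Laplacian is $\mathcal L$, and $\mathbf L=\mathcal L\otimes I_m$. For a connected graph, $D$ denotes the diameter and $0=\kappa_1<\kappa_2\le\dots\le\kappa_n$ are the eigenvalues of $\mathcal L$.

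For $X=\mathrm{col}\{x_1,\dots,x_n\}$ put $\Delta(X)=\max_{i,j}\|x_i-x_j\|$. If $\bar x$ is the mean of the blocks, then
$$\langle X,\mathbf LX\rangle\ge\kappa_2\sum_i\|x_i-\bar x\|^2\ge\frac{\kappa_2}{2}\Delta(X)^2.\tag{1}$$

### 2.2. Convex Sets and Moduli

For a closed convex set $S$, we write $P_S$ for the projection, $d(x,S)$ for the distance, and $N_S(x)$ for the normal cone.

A *modulus* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. By concavity and monotonicity,
$$\min\{1,s\}\varphi(\delta)\le\varphi(s\delta)\le\max\{1,s\}\varphi(\delta),\qquad s,\delta\ge0.\tag{2}$$
In particular, $\delta=O(\varphi(\delta))$ on bounded intervals.

A family $\Phi$ of moduli is *dominated* if there is one modulus $\psi$ such that every $\varphi\in\Phi$ satisfies $\varphi(\delta)=O(\psi(\delta))$ as $\delta\to0$. The constant may depend on $\varphi$.

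**Lemma 2.1.** *Every bounded nondecreasing function $h:(0,\infty)\to[0,\infty)$ with $h(0+)=0$ lies below some modulus.*

**Proof.** We may assume $h\le1$. Choose $\delta_1>\delta_2>\cdots$ tending to $0$ with $h(\delta_j)\le2^{-j}$, and put $\delta_0=\infty$. Then $\psi(\delta)=\sum_{j\ge0}2^{-j}\min\{1,\delta/\delta_{j+1}\}$ is a modulus, and $\psi\ge2^{-j}\ge h$ between $\delta_{j+1}$ and $\delta_j$. ∎

### 2.3. Problem Formulation

The problem is
$$\text{minimize } f(x)=\sum_{i=1}^nf_i(x)\quad\text{subject to } x\in\Omega_o=\bigcap_{i=1}^n\Omega_i\subset\mathbb R^m.\tag{3}$$
Its optimal value is $f^*$ and its solution set is $\Omega_o^*$. Put
$$\Omega=\prod_i\Omega_i,\qquad\widetilde f(X)=\sum_if_i(x_i),\qquad r(x)=\max_id(x,\Omega_i).$$
The following conditions are in force throughout, with a fixed constant $l>0$.

**H1.** Each $\Omega_i$ is closed and convex, and $\Omega_o^*\neq\emptyset$.

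**H2.** The graph is connected and $n\ge2$.

**H3.** Each $f_i$ is convex on $\mathbb R^m$ and has an $l$-Lipschitz gradient.

For a family $\Phi$ of moduli, let $\mathcal P(\Phi)$ consist of the problems with the following property: for every $R>0$ there are $\varphi\in\Phi$ and $c>0$ such that
$$d(x,\Omega_o)\le c\,\varphi(r(x))\qquad\text{whenever }\|x\|\le R.\tag{4}$$
The agents are told neither $c$ nor which member of $\Phi$ applies. The necessity result uses one more condition, which allows the sets to touch as two balls do.

**H4.** $\Phi$ is nonempty, and every $\varphi\in\Phi$ satisfies $\varphi(\delta)\ge\sqrt\delta$ on $[0,1]$.

**Remark 2.2.** Let $\Phi_{\rm all}$ be the largest family satisfying H4. By compactness,
$$\sup\{d(x,\Omega_o):\|x\|\le R,\ r(x)\le\delta\}\to0\qquad(\delta\to0).$$
Hence, by Lemma 2.1, $\mathcal P(\Phi_{\rm all})$ contains every problem satisfying H1–H3. This family is not dominated, because for any modulus $\psi$ it contains $\sqrt{\psi(\delta)}+\sqrt\delta$.

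## 3. Algorithm Design

We first describe the protocols to which the negative results apply, and then the algorithm that gives the positive ones.

### 3.1. Distributed Protocols

The data of agent $i$ are $D_i=(f_i,\Omega_i)$. The space of data carries the $\sigma$-algebra generated by the evaluations $f_i(x)$ and $d(x,\Omega_i)$, $x\in\mathbb R^m$. Let $\omega$ be a random seed whose law does not depend on the problem.

In round $k$ of a *protocol*, agent $i$ sends a message to each neighbor. It then announces an estimate $x_{i,k}$ of a solution and an estimate $v_{i,k}$ of $f^*$. Each message lies in a closed subset of a Euclidean space, fixed in advance for that link and round. Every message and announcement has the form
$$M(D_i,\omega,H),$$
where $H$ lists the messages that agent $i$ has received so far. The maps $M$ may depend on the graph, the agent, the recipient and the round. We require only that they be measurable in $(D_i,\omega)$ for fixed $H$, and continuous in $H$ for fixed $(D_i,\omega)$.

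**Remark 3.1.** If the messages are integers, continuity in $H$ is automatic. The definition therefore includes every measurable protocol that exchanges finite strings of any length. An agent may know its own set exactly and may, for instance, compute all its faces.

With real messages, the definition includes the algorithms of [1]–[3] and ADMM, with arbitrary step size schedules. Additive noise and random link failures can be placed in $\omega$.

Some restriction on real messages is unavoidable, since a single real number, decoded discontinuously, can carry all of $D_i$.

### 3.2. Distributed Primal-Dual Algorithm

Fix $\beta>0$ and $\mu\ge0$, and put $\alpha=1/(2l+2\mu+\beta\kappa_n)$. Starting from $x_{i,0}=\lambda_{i,0}=0$, let
$$\begin{aligned}
x_{i,k+1}&=P_{\Omega_i}\Big\{x_{i,k}-\alpha\Big(\nabla f_i(x_{i,k})+\mu x_{i,k}+\lambda_{i,k}+\beta\sum_jw_{ij}(x_{i,k}-x_{j,k})\Big)\Big\},\\
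\lambda_{i,k+1}&=\lambda_{i,k}+\beta\sum_jw_{ij}(x_{i,k+1}-x_{j,k+1}).
\end{aligned}\tag{5}$$
This is a form of PG-EXTRA [3], closely related to the algorithm of [2]. An iteration needs one gradient, one projection and one exchange. Let $X_k=\mathrm{col}\{x_{1,k},\dots,x_{n,k}\}$ and $\bar X_T=T^{-1}\sum_{k=1}^TX_k\in\Omega$.

The *restarted algorithm* runs (5) from zero for $T=2,4,8,\dots$ iterations in turn, with $\beta=1$ and $\mu=\mu_T$. Each agent announces its block of $\bar X_T$ from the latest completed run.

For the analysis put
$$A=\mathbf L^{1/2},\qquad Q=\alpha^{-1}I-\beta\mathbf L\succeq2(l+\mu)I,\qquad \widetilde f_\mu(X)=\widetilde f(X)+\frac\mu2\|X\|^2.$$
The stacked multipliers in (5) equal $AY_k$, where $Y_0=0$ and $Y_{k+1}=Y_k+\beta AX_{k+1}$. The following standard estimates do not require a saddle point.

**Lemma 3.2.** *Let $X=\mathbf 1\otimes x$ with $x\in\Omega_o$, let $Y$ be arbitrary, and put $V_k=\frac12\|X_k-X\|_Q^2+\frac1{2\beta}\|Y_k-Y\|^2$. Then*
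$$\begin{aligned}
&\widetilde f_\mu(X_{k+1})-\widetilde f_\mu(X)+\langle Y,AX_{k+1}\rangle\\
&\qquad\le V_k-V_{k+1}-\frac l2\|X_{k+1}-X_k\|^2-\frac1{2\beta}\|Y_{k+1}-Y_k\|^2,
\end{aligned}\tag{6}$$
*and*
$$\widetilde f_\mu(\bar X_T)+\frac{\beta T}{2}\langle\bar X_T,\mathbf L\bar X_T\rangle\le\widetilde f_\mu(X)+\frac{\|X\|^2}{2\alpha T}.\tag{7}$$

**Proof.** The projection inequality for (5) reads
$$\langle\nabla\widetilde f_\mu(X_k)+AY_{k+1}+Q(X_{k+1}-X_k),\,X_{k+1}-X\rangle\le0.$$
Convexity and smoothness give
$$\widetilde f_\mu(X_{k+1})-\widetilde f_\mu(X)\le\langle\nabla\widetilde f_\mu(X_k),X_{k+1}-X\rangle+\frac{l+\mu}2\|X_{k+1}-X_k\|^2.$$
Since $AX=0$, the left side of (6) is therefore at most
$$-\frac1\beta\langle Y_{k+1}-Y_k,Y_{k+1}-Y\rangle-\langle Q(X_{k+1}-X_k),X_{k+1}-X\rangle+\frac{l+\mu}2\|X_{k+1}-X_k\|^2.$$
Expanding the inner products into squares and using $Q\succeq2(l+\mu)I$ gives (6).

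For (7), sum (6) with $Y=0$ over $0\le k<T$. Then use Jensen's inequality, $V_0=\|X\|^2/(2\alpha)$ and $Y_T=\beta TA\bar X_T$. ∎

## 4. Convergence Analysis

The results are stated in Section 4.1 and proved in Sections 4.2–4.4. "Almost surely" (a.s.) in the statements refers to the seed $\omega$.

### 4.1. Main Results

**Theorem 4.1.** *Fix the graph and a dimension $m\ge3$, and let $\Phi$ satisfy H4. The following are equivalent.*

*(i) $\Phi$ is dominated.*

*(ii) For some sequence $\{\mu_T\}$, the estimates of the restarted algorithm converge to the optimal solution of least norm on every problem in $\mathcal P(\Phi)$.*

*(iii) Under some protocol, the estimates $x_{i,k}$ converge a.s. to an optimal solution on every problem in $\mathcal P(\Phi)$ with compact sets and linear costs.*

*(iv) Under some protocol, $v_{i,k}\to f^*$ a.s. on every problem in $\mathcal P(\Phi)$ with linear costs.*

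*If $\psi$ dominates $\Phi$, then (ii) holds for every positive sequence with $\mu_T\to0$ and $\psi(T^{-1/2})/\mu_T\to0$. This implication needs neither H4 nor $m\ge3$.*

The next theorem settles the case in which nothing is assumed about how the sets meet.

**Theorem 4.2.** *(i) If $m\le2$, then on every problem the averages $\bar X_T$ of (5), with $\beta=1$ and $\mu=0$, converge to $\mathbf 1\otimes x^*$ for some $x^*\in\Omega_o^*$.*

*(ii) If $m\ge3$, no protocol has any one of the following properties:*

- *on all problems with compact sets and linear costs, the estimates converge a.s. to an optimal solution;*
- *on all problems with linear costs, $v_{i,k}\to f^*$ a.s.;*
- *on all problems with linear costs, $d(x_{i,k},\Omega_o^*)\to0$ a.s.*

For rates the constants must be normalized. Let $\varphi$ be any modulus with $\varphi(1)=1$, and take $l=1$. Let $\mathcal Q(\varphi)$ consist of the problems, in all dimensions, whose sets lie in the unit ball and which satisfy, on that ball,
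$$\|\nabla f_i(x)\|\le1,\qquad d(x,\Omega_o)\le8\varphi(r(x)).$$
Define
$$\mathrm{err}(X)=\max\Big\{|\widetilde f(X)-f^*|,\ \max_id(x_i,\Omega_o)\Big\}.$$

In a *span method* each agent starts with the zero vector. Between rounds it may apply $\nabla f_i$ and $P_{\Omega_i}$ to its vectors and form linear combinations, any finite number of times and with arbitrary data-dependent coefficients. In a round it may send all its vectors to its neighbors. Its estimate is one of its vectors.

**Theorem 4.3.** *(i) Run (5) for $T$ iterations with $\mu=0$ and $\beta=T\varphi(1/T)$. On every problem in $\mathcal Q(\varphi)$,*
$$\Delta(\bar X_T)\le c/T,\qquad\mathrm{err}(\bar X_T)\le c\,\varphi(1/T),$$
*where $c$ depends only on the weighted graph.*

*(ii) For every $k\ge D$ there is a problem in $\mathcal Q(\varphi)$ on which every span method has error at least $\varphi(D/k)/64$ after $k$ rounds.*

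**Remark 4.4.** Every countable family $\{\varphi_j\}$ is dominated, by $\sum_j2^{-j}\min\{1,\varphi_j\}$. The choice $\mu_T=1/\log T$ handles all Hölder error bounds. By the Łojasiewicz inequality, it thus handles all semialgebraic sets, with or without a duality gap.

One sequence also handles all sets definable in $\mathbb R_{\rm an,exp}$, a class that includes exponential cones. Indeed, a function of one variable definable in this structure is eventually bounded by an iterate of $\exp$ [20]. Apply this to
$$s\mapsto1\big/\inf\{r(x):\|x\|\le R,\ d(x,\Omega_o)\ge1/s\}.$$
It gives $d(x,\Omega_o)\le1/\log\cdots\log(1/r(x))$ for small $r(x)>0$, with finitely many logarithms. By Lemma 2.1, countably many moduli suffice.

**Remark 4.5.** The obstruction comes from combining an objective with private sets. If $f=0$, or if all agents have the same set, multipliers always exist. Algorithm (5) with $\mu=0$ then converges by the argument in Section 4.3.

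### 4.2. Proof of Theorem 4.1

Four lemmas prepare the necessity part. In the problems to be constructed, agent 1 knows a number $u$ and agent 2 knows a number $t$. The answer depends on whether $t-u$ is the left end of a gap of the Cantor set. The first lemma says that in finite time a protocol is unlikely to notice a small change of $t-u$, however discontinuously the agents use their own data.

**Lemma 4.6.** *Let the data of agents 1 and 2 depend measurably on $u\in[0,1]$ and $t\in[0,2]$, respectively, and let the other data be fixed. Let $u$ be uniform and independent of $\omega$, and put $t=u+\tau$. Then every message and announcement of a protocol is continuous in probability as a function of $\tau\in[0,1]$.*

**Proof.** Consider a map $M$ of agent 2. Let $\mathcal C$ be the space of continuous functions of $H$, with locally uniform convergence. It is separable and has a metric $\rho\le1$. Its Borel $\sigma$-algebra is generated by the evaluations, so $M$ defines a measurable map $(t,\omega)\mapsto M_{t,\omega}\in\mathcal C$.

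Fix $\omega$ and $\eta>0$. By Lusin's theorem, $t\mapsto M_{t,\omega}$ is uniformly continuous on a compact set whose complement in $[0,2]$ has measure less than $\eta$. Hence
$$\limsup_{\tau'\to\tau}\int_0^1\rho(M_{u+\tau',\omega},M_{u+\tau,\omega})\,du\le2\eta.$$
Since $\eta$ is arbitrary, the integral tends to zero. By dominated convergence in $\omega$, the random function $M_{u+\tau,\omega}$ is continuous in probability in $\tau$.

The corresponding random functions of the other agents do not depend on $\tau$. The evaluation $(M,H)\mapsto M(H)$ is jointly continuous. The claim follows by induction over the rounds and the continuous mapping theorem. ∎

We now construct the problems in $\mathbb R^3$, with points written $x=(y_1,y_2,z)$. For $m>3$, every set is multiplied by $\{0\}\subset\mathbb R^{m-3}$.

Let $C\subset[0,1]$ be the middle-thirds Cantor set. Its gaps of generation $j$ have length $3^{-j}$. A *piece* of $u+C$ is an interval $I=[a,b]$ that is either a single point of $u+C$ or the closure of one of its gaps. Put
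$$|I|=b-a,\qquad q_I=\Big(\frac{a+b}2,\ ab\Big),\qquad d_I=(a-t)(b-t).$$
Thus $q_{\{t\}}=(t,t^2)$. For a gap, $q_I$ is the point where the tangents to this parabola at $a$ and $b$ meet. If $t\in u+C$, then $0\le d_I\le1$, and $d_I=0$ exactly when $t\in I$.

*The bounded problem $\mathsf B(u,t)$.* Let $\Omega_1$ be the convex hull of the points $(q_I,z)$, where

- $z\in[-1,1]$ if $I$ is a single point;
- $z=(-1)^j$ if $I$ is a gap of generation $j$.

These points form a compact set, so $\Omega_1$ is compact. It lies in the box $B=[0,2]\times[0,4]\times[-1,1]$. Put
$$g(x)=y_2-2ty_1+t^2,\qquad\Omega_2=\{x\in B:g(x)\le0\},\qquad f_2(x)=-y_1.$$
All other sets equal $B$, and all other costs are zero.

*The unbounded problem $\mathsf U(u,t)$.* Let $\Omega_1$ be the closure of the convex set of finite sums
$$\sum_Ip_I\,(q_I,1),\qquad p_I\ge0,\qquad\sum_Ip_I|I|\le2.$$
Put
$$g(x)=y_2-2ty_1+t^2z,\qquad\Omega_2=\{x:g(x)\le0\},\qquad f_2(x)=tz-y_1.$$
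All other sets equal $\mathbb R^3$, and all other costs are zero.

In both problems the data of agent 1 depend only on $u$, and those of agent 2 only on $t$. The dependence is measurable: $d(x,\Omega_1)$ is an infimum of continuous functions of $u$, and $d(x,\Omega_2)$ is lower semicontinuous in $t$.

In both problems a finite combination $x\in\Omega_1$ with weights $p_I$ satisfies
$$g(x)=\sum_Ip_Id_I.\tag{8}$$
For $t\in u+C$ it follows that $g\ge0$ on $\Omega_1$ and $\Omega_o=\{x\in\Omega_1:g(x)=0\}$.

**Lemma 4.7.** *Let $t\in u+C$. Then both problems have optimal solutions.*

*(i) If $t$ is the left end of a gap of generation $j$, then $\mathsf B(u,t)$ has a unique solution, and its third coordinate is $(-1)^j$.*

*(ii) The optimal value of $\mathsf U(u,t)$ is $-1$ if $t$ is the left end of a gap, and $0$ otherwise.*

**Proof.** By (8), the feasible set of $\mathsf B(u,t)$ is the convex hull of the generating points with $t\in I$. It is nonempty and compact. In case (i) it is the triangle with base $\{(t,t^2)\}\times[-1,1]$ and vertex $(q_I,(-1)^j)$. Only this vertex maximizes $y_1$.

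For $\mathsf U(u,t)$, put $e_I=(a+b)/2-t$, so that $e_I^2=d_I+|I|^2/4$. A finite sum $x$ satisfies
$$-f_2(x)=\sum_Ip_Ie_I,\qquad z=\sum_Ip_I.$$
Fix $\eta>0$ and divide the pieces into three groups.

- The pieces with $|I|\le\eta$ contribute at most $\sqrt{z\,g(x)}+\eta z/2$, by the Cauchy–Schwarz inequality and (8).
- The pieces with $|I|>\eta$ and $t\notin I$ are finite in number and have $d_I>0$. They contribute at most $c_\eta\,g(x)$ for some constant $c_\eta$.
- At most one piece has $|I|>\eta$ and $t\in I$. It contributes $p_I|I|/2\le1$ if $t$ is its left end, and a nonpositive amount otherwise.

Approximate a feasible point by finite sums. Along the approximation $z$ is bounded and $g\to0$. Letting $\eta\to0$ afterwards shows that on $\Omega_o$ we have $-f_2\le1$ if $t$ is a left end, and $-f_2\le0$ otherwise. These bounds are attained at $(2/|I|)(q_I,1)$ and at $0$, respectively. ∎

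Call a nonempty set $J$ of positive integers *sparse* if it contains no two consecutive integers, and put
$$\tau_J=1-2\sum_{j\in J}3^{-j}\in C.$$
The ternary digits of $\tau_J$ are $0$ on $J$ and $2$ elsewhere. If $J$ is finite, $\tau_J$ is the left end of a gap of generation $\max J$. If $J$ is infinite and sparse, $\tau_J$ is not an end of any gap.

**Lemma 4.8.** *Let $\varphi$ be a modulus with $\varphi(\delta)\ge\sqrt\delta$ on $[0,1]$, and let $J$ be sparse. Suppose that $J$ is finite, or that*
$$\varphi(9^{-j'})\ge3^{-j-3}\qquad\text{for all successive elements }j<j'\text{ of }J.\tag{9}$$
*Then $\mathsf B(u,u+\tau_J)$ and $\mathsf U(u,u+\tau_J)$ belong to $\mathcal P(\{\varphi\})$ for every $u\in[0,1]$.*

**Proof.** Put $t=u+\tau_J$. We first find a constant $c$ such that
$$\|q_I-q_{\{t\}}\|\le c\,\varphi(d_I)\qquad\text{whenever }t\notin I.\tag{10}$$
Let $s>0$ be the distance from $t$ to $I$. Then $d_I=s(s+|I|)$. Since $a,b,t\in[0,2]$, we also have $\|q_I-q_{\{t\}}\|\le5(s+|I|)$.

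If $s\ge|I|/8$, then $s+|I|\le9s$, and hence
$$s+|I|\le3\sqrt{d_I}\le3\varphi(d_I).$$

Otherwise $I$ is a gap of some generation $j$, and $t$ lies in one of the two adjacent intervals of length $3^{-j}$ in the Cantor construction. By sparsity, at least one of the digits $j+1$ and $j+2$ of $\tau_J$ equals $2$. If $t$ were to the right of $I$, this would give $s\ge2\cdot3^{-j-2}>|I|/8$. So $t$ is to the left of $I$, which means that
$$j\in J,\qquad s=2\sum_{i\in J,\ i>j}3^{-i}.$$
As $s>0$, the element $j$ has a successor $j'$ in $J$, and $d_I\ge s|I|\ge9^{-j'}$. Under (9) we obtain
$$s+|I|\le2\cdot3^{-j}\le54\,\varphi(d_I).$$
If $J$ is finite, only finitely many pieces are of this last kind, at most one for each $j\in J$. They are covered by enlarging $c$. This proves (10).

Now let $x\in\Omega_1$ be a nontrivial finite combination with total weight $p=\sum_Ip_I$. Here $p=1$ in $\mathsf B$ and $p=z$ in $\mathsf U$. In every term with $t\notin I$, replace $q_I$ by $q_{\{t\}}$ and keep the third coordinate. The resulting point lies in $\Omega_o$. By (10), Jensen's inequality, (8) and (2),
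$$d(x,\Omega_o)\le c\sum_Ip_I\varphi(d_I)\le c\,p\,\varphi\big(g(x)/p\big)\le c\,(1+\|x\|)\,\varphi(g(x)).$$
By continuity the outer inequality holds on all of $\Omega_1$.

Finally let $\|x\|\le R$. The point $P_{\Omega_1}x$ is within $r(x)$ of $x$ and within $2r(x)$ of $\Omega_2$. The function $g$ is $6$-Lipschitz and nonpositive on $\Omega_2$, so $g(P_{\Omega_1}x)\le12r(x)$. Together with (2), this gives (4). ∎

The last lemma is a diagonal argument. It produces one value of $\tau$ that the protocol confuses with infinitely many left ends of gaps.

**Lemma 4.9.** *Let $\Phi$ satisfy H4 and not be dominated. Let $Z_k(\tau)$ be real random variables, each continuous in probability in $\tau\in C$, and let $\sigma(j)\in\{-1,1\}$ for $j\ge1$. Suppose that*
$$Z_k(\tau_J)\to\sigma(\max J)\quad\text{a.s. for every finite sparse }J.$$
*Then there are $\varphi\in\Phi$, an infinite sparse set $J$ satisfying (9), integers $j_s\equiv s\pmod 2$, and times $k_s\to\infty$ such that a.s.*
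$$|Z_{k_s}(\tau_J)-\sigma(j_s)|\le\tfrac12\qquad\text{for all large }s.\tag{11}$$

**Proof.** For each finite sparse set $F$ with maximum $j$, choose $k(F)\ge j$ such that
$$\mathbb P\{|Z_{k(F)}(\tau_F)-\sigma(j)|>1/4\}\le2^{-j}.$$
By continuity in probability, all $\tau$ sufficiently close to $\tau_F$ satisfy
$$\mathbb P\{|Z_{k(F)}(\tau)-\sigma(j)|>1/2\}\le2^{1-j}.\tag{12}$$
Only finitely many $F$ have $\max F\le i+1$. We can therefore choose strictly increasing integers $N(i)\ge i+3$ such that (12) holds whenever $\max F\le i+1$ and $|\tau-\tau_F|\le3^{1-N(i)}$.

Some $\varphi\in\Phi$ satisfies
$$\varphi(9^{-N(i)})\ge3^{-i}\tag{13}$$
for infinitely many $i$. Otherwise every $\varphi\in\Phi$ would, near zero, lie below the step function equal to $3^{-i}$ on $(9^{-N(i+1)},9^{-N(i)}]$. By Lemma 2.1, $\Phi$ would then be dominated. Fix such a $\varphi$.

We build $J$ in stages, beginning with $\{1\}$. At stage $s$, let $p$ be the largest element chosen so far, and proceed as follows.

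1. Pick $i\ge p+2$ satisfying (13), and let $j_s\in\{i,i+1\}$ have the parity of $s$.
2. Extend the set from $p$ to $j_s$ by steps of length $2$ or $3$. Call the resulting set $F_s$.
3. Append $N(i)$, which is at least $j_s+2$.

The union $J$ is infinite and sparse. The short steps satisfy (9) by H4, since $\varphi(9^{-j'})\ge3^{-j'}\ge3^{-j-3}$. The step from $j_s$ to $N(i)$ satisfies (9) by (13).

With $i$ as at stage $s$, every element of $J\setminus F_s$ is at least $N(i)$. Hence $|\tau_J-\tau_{F_s}|\le3^{1-N(i)}$, and (12) applies with $F=F_s$ and $\tau=\tau_J$. Put $k_s=k(F_s)$. Since $\sum_s2^{1-j_s}<\infty$, the Borel–Cantelli lemma gives (11). ∎

**Proof of Theorem 4.1.**

*(iii)⇒(i).* Suppose that $\Phi$ is not dominated. Run the protocol on $\mathsf B(u,u+\tau)$ with $u$ uniform, and let $Z_k(\tau)$ be the third coordinate of the estimate of agent 2. By Lemma 4.6 it is continuous in probability.

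For finite sparse $J$, the problems with $\tau=\tau_J$ lie in $\mathcal P(\Phi)$ by Lemma 4.8. Thus (iii), Lemma 4.7(i) and Fubini's theorem give $Z_k(\tau_J)\to(-1)^{\max J}$ a.s.

Lemma 4.9 with $\sigma(j)=(-1)^j$ yields an infinite $J$ for which $Z_k(\tau_J)$ a.s. has no limit. By Fubini's theorem there is a fixed $u$ for which this happens a.s. in $\omega$. But $\mathsf B(u,u+\tau_J)\in\mathcal P(\Phi)$ by Lemma 4.8, which contradicts (iii).

*(iv)⇒(i).* Repeat the argument with $\mathsf U$ in place of $\mathsf B$, with $Z_k=v_{2,k}$ and $\sigma\equiv-1$. It gives a problem in $\mathcal P(\Phi)$ on which a.s. $v_{2,k}\le-1/2$ infinitely often. By Lemma 4.7(ii) its optimal value is $0$, which contradicts (iv).

*(ii)⇒(iii) and (iv).* The restarted algorithm is a protocol, so (iii) holds. For (iv), the agents also relay the values of their costs at their announced estimates, and add these up with a delay of $D$ rounds.

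*(i)⇒(ii).* Let $\psi$ dominate $\Phi$, and let $\mu_T$ be as in the theorem; one choice is $\mu_T=\psi(T^{-1/2})^{1/2}$. Let $x^\circ$ be the solution of least norm and $X^\circ=\mathbf 1\otimes x^\circ$.

Let $W_T\in\Omega$ be the point of the segment $[X^\circ,\bar X_T]$ at distance $\min\{1,\|\bar X_T-X^\circ\|\}$ from $X^\circ$. It suffices to prove $W_T\to X^\circ$.

The left side of (7) is a convex function of $\bar X_T$ whose value at $X^\circ$ is $\widetilde f_\mu(X^\circ)$. Hence (7), with $X=X^\circ$, also holds at $W_T$:
$$\widetilde f(W_T)-f^*+\frac{\mu_T}2\big(\|W_T\|^2-\|X^\circ\|^2\big)+\frac T2\langle W_T,\mathbf LW_T\rangle\le O(1/T).\tag{14}$$
As $W_T$ is bounded, (1) and (14) give $\Delta(W_T)=O(T^{-1/2})$ and $\limsup\widetilde f(W_T)\le f^*$. Therefore
$$\text{every cluster point of }W_T\text{ has the form }\mathbf 1\otimes x\text{ with }x\in\Omega_o^*.\tag{15}$$
No error bound has been used so far.

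The first block $w$ of $W_T$ satisfies $r(w)\le\Delta(W_T)$. By (4), domination and (2), all blocks of $W_T$ lie within $O(\psi(T^{-1/2}))$ of $P_{\Omega_o}w$. The costs are Lipschitz on bounded sets, so
$$\widetilde f(W_T)\ge f^*-O\big(\psi(T^{-1/2})\big).$$
Substituting this into (14) gives
$$\|W_T\|^2-\|X^\circ\|^2\le O\big(\psi(T^{-1/2})/\mu_T\big),$$
and the right side tends to zero. Thus the point $x$ in (15) satisfies $\|x\|\le\|x^\circ\|$, and so equals $x^\circ$. Hence $W_T\to X^\circ$. ∎

### 4.3. Proof of Theorem 4.2

**Proof.** (i) The derivation of (15) remains valid with $\mu_T=0$ and $T$ ranging over all positive integers. If the solution is unique, it gives $\bar X_T\to X^\circ$.

Otherwise let $x^*$ be the midpoint of a nondegenerate segment of solutions. Every $\Omega_i$ contains this segment. If $m=1$, then $x^*$ is interior to every $\Omega_i$. If $m=2$ and $\Omega_i$ has a point strictly on one side of the line through the segment, then it contains a half-disc centered at $x^*$ on that side. So near $x^*$ each $\Omega_i$ coincides with a line, a closed half-plane or the plane.

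The optimality condition for polyhedral constraints now gives vectors $\nu_i\in N_{\Omega_i}(x^*)$ with
$$\sum_i\big(\nabla f_i(x^*)+\nu_i\big)=0.$$
A stacked vector whose blocks sum to zero lies in the range of $A$. Hence, with $X=\mathbf 1\otimes x^*$, there is $Y$ such that
$$X\in\Omega,\qquad AX=0,\qquad-\nabla\widetilde f(X)-AY\in N_\Omega(X).\tag{16}$$

The rest is the Lyapunov argument used in [2]. For any pair satisfying (16), $X$ is optimal and the left side of (6) is nonnegative. Thus $V_k$ is nonincreasing, the sequence $(X_k,Y_k)$ is bounded, and its increments tend to zero.

Any cluster point is then a fixed point of the iteration, and so satisfies (16). For this pair, $V_k$ is nonincreasing and tends to zero along a subsequence. Hence $X_k$ converges to a consensus at an optimal solution, and so does $\bar X_T$.

(ii) By Remark 2.2, the first two properties are excluded by Theorem 4.1 with $\Phi=\Phi_{\rm all}$.

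In the problems $\mathsf U(u,t)$ the total cost is the linear function $f_2$. A protocol with the third property would therefore let agent 2 announce $v_{2,k}=f_2(x_{2,k})\to f^*$. The proof of (iv)⇒(i) used only these problems and only the announcements of agent 2, so this is impossible as well. ∎

### 4.4. Proof of Theorem 4.3

**Proof.** (i) Put $\varepsilon=\varphi(1/T)$ and $\Delta=\Delta(\bar X_T)\le2$. By (2), $\beta=T\varepsilon\ge1$ and $\Delta\le2\varphi(\Delta)$. From (1) and (7),
$$\widetilde f(\bar X_T)-f^*+\frac{\kappa_2}4\,\varepsilon\,(T\Delta)^2\le\frac{n(2+\kappa_n)}2\,\varepsilon.\tag{17}$$

Each block $\bar x_i$ satisfies $r(\bar x_i)\le\Delta$, so $d(\bar x_i,\Omega_o)\le8\varphi(\Delta)$. All blocks are therefore within $10\varphi(\Delta)$ of $P_{\Omega_o}\bar x_1$. Using (2) again,
$$\widetilde f(\bar X_T)-f^*\ge-10n\,\varphi(\Delta)\ge-10n\max\{1,T\Delta\}\,\varepsilon.\tag{18}$$

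Insert (18) into (17) and divide by $\varepsilon$. This bounds $T\Delta$ by a constant that depends only on $n$, $\kappa_2$ and $\kappa_n$. Then $\varphi(\Delta)=O(\varepsilon)$, and the bound on the error follows from (17) and (18).

(ii) Label the agents so that agents 1 and 2 are at distance $D$. Put
$$K=2\big(1+\lfloor k/D\rfloor\big)\le\frac{4k}D,\qquad\gamma=\frac1{2\sqrt K},\qquad\varepsilon=\frac{\varphi(1/K)}2.$$
Write $x=(y,z)\in\mathbb R^K\times\mathbb R$, with the convention $y_0=\gamma$. Define
$$S=\{y:\gamma\ge y_1\ge\dots\ge y_K\ge0\},$$
$$h_1(y)=\frac\varepsilon\gamma\sum_{j\text{ odd}}(y_{j-1}-y_j),\qquad h_2(y)=\frac\varepsilon\gamma\sum_{j\text{ even}}(y_{j-1}-y_j),$$
where $1\le j\le K$. For $i=1,2$ let
$$\Omega_i=\{(y,z):y\in S,\ h_i(y)\le z\le\varepsilon\}.$$
The other agents hold the unit ball. Let $f_1(x)=z$, and let the other costs vanish. All sets lie in the unit ball, and $f^*=0$ is attained at $y=\gamma\mathbf 1$, $z=0$.

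*The error bound.* On $S$ we have $0\le h_i\le\varepsilon$, and $h_i$ is $2\varepsilon K$-Lipschitz. Let $\|x\|\le1$, put $\delta=r(x)\le2$, and let $(y,z)=P_{\Omega_1}x$. This point is within $2\delta$ of $\Omega_2$, so
$$h_2(y)-z\le\min\{\varepsilon,\ 2\delta+4\varepsilon K\delta\}.$$
The point $(y,\max\{z,h_2(y)\})$ is feasible. By (2),
$$d(x,\Omega_o)\le3\delta+4\varepsilon\min\{1,K\delta\}\le3\delta+2\varphi(\delta)\le8\varphi(\delta).$$
So the problem belongs to $\mathcal Q(\varphi)$.

*The progress of a span method.* Say that agent 1 owns the odd indices and agent 2 the even ones. Suppose that one of them projects a vector whose $y$-coordinates vanish beyond index $j$. Let $j'\in\{j+1,j+2\}$ be the index that this agent does not own.

In the projected point, set all $y$-coordinates of index at least $j'$ to zero. This preserves membership in $S$, does not increase that agent's $h_i$, and does not increase the distance to the original vector. By uniqueness of the projection, those coordinates were already zero.

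No other operation creates a new nonzero $y$-coordinate. Thus, for $j\ge1$, the index $j+1$ can first be reached only by its owner, after the index $j$ has traveled to it from the other owner. Each such trip takes $D$ rounds. After $k$ rounds, all vectors therefore vanish in the last $K/2$ coordinates of $y$.

*The error.* A feasible point satisfies
$$2z\ge h_1(y)+h_2(y)=\varepsilon(1-y_K/\gamma).$$
If it has $z\le\varepsilon/4$, then all $y_j\ge\gamma/2$. Its distance from the estimate $x_1$ of agent 1 is then at least $(\gamma/2)\sqrt{K/2}>\varepsilon/8$.

Consequently, either $d(x_1,\Omega_o)\ge\varepsilon/8$, or the feasible point nearest to $x_1$ has $z>\varepsilon/4$, in which case $f_1(x_1)>\varepsilon/8$. In both cases
$$\mathrm{err}\ge\frac\varepsilon8=\frac{\varphi(1/K)}{16}\ge\frac{\varphi(D/k)}{64}.\qquad∎$$

## 5. Examples

The two examples below have two agents and no saddle point. Both satisfy condition A1 of [2].

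**Example 5.1.** Let $\Omega_1$ and $\Omega_2$ be the closed unit discs centered at $(0,1)$ and $(0,-1)$. Let $f_1(y_1,y_2)=-y_1$ and $f_2=0$. Then $\Omega_o=\{0\}$, which is its own relative interior. Both normal cones at the origin are vertical while $\nabla f$ is horizontal, so no multiplier exists. By Theorem 4.2(i), the time averages of (5) nevertheless converge to the solution.

**Example 5.2.** In $\mathbb R^3$ let
$$\Omega_1=\{y_1^2\le y_2z,\ y_2\ge0,\ z\ge0\},\qquad\Omega_2=\{y_2\le0\},\qquad f_1=-y_1,\qquad f_2=0.$$
The feasible set is the ray $\{(0,0,z):z\ge0\}$, and $f^*=0$.

The points $(N,1/N,N^3)\in\Omega_1$ and $(N,0,N^3)\in\Omega_2$ have disagreement $1/N$ and cost $-N$. Hence the Lagrange function is unbounded below for every multiplier, and the duality gap is infinite.

On the other hand, (4) holds with $\varphi(\delta)=\sqrt\delta$. By Theorem 4.1, the restarted algorithm with $\mu_T=1/\log T$ converges to the origin.

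## 6. Conclusion

From dimension three on, distributed optimization over private convex sets requires an assumption on how the sets meet, whatever protocol is used. For classes described by error bounds satisfying H4, the exact requirement is a common majorant, and a restarted primal-dual algorithm solves every class that can be solved at all. A given error bound $\varphi$ also fixes the optimal dimension-free rate $\varphi(1/k)$.

Two questions are not settled here. One is whether H4 can be removed from the necessity part of Theorem 4.1. The other is what happens for methods that see the sets only through projections but may branch on exact comparisons of real messages, since these fall outside the model of Section 3.1.
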